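\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\GS{$\mathcal{GS}$}
\def\B{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gn}[1]{\|#1\|_{\circ}}

\title{Projecting onto Orthogonal Group-and-Shuffle Matrices:\\ the Threshold $64/(9\pi^2)$ for Blocks of Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-and-Shuffle matrices are products of two block-diagonal matrices and fixed permutations. The nearest such matrix can be computed by SVD, and so can the nearest orthogonal matrix. In this paper, we study projection onto the intersection of these sets, which is the class used in orthogonal fine-tuning. Projecting amounts to maximizing the inner product with the target. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates this maximum with a constant ratio above $64/(9\pi^2)\approx0.7205$. This holds for the perfect shuffle and for every fixed rank of the blocks of the product, including the rank-one Monarch case. We also give an algorithm whose ratio tends to the same constant as the smallest nonzero block rank grows. For ranks at most one, a second algorithm achieves every ratio below $1/2$.
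\end{abstract}

\section{Introduction}

Structured orthogonal matrices allow one to adapt a pretrained network with few parameters \citep{oft,boft}. Gorbunov et al.~\citep{gs} proposed Group-and-Shuffle (\GS) matrices for this purpose. A \GS-matrix is a block matrix whose blocks have ranks bounded by numbers that depend on a permutation. Monarch matrices \citep{monarch} correspond to rank one, and higher ranks are a main feature of the generalization.

Two results of \citep{gs} make the class look computationally benign. Their Algorithm~1 projects any matrix onto the \GS{} class by truncating the SVD of each block. Their Theorem~1 shows that every orthogonal member of the class has a factorization with orthogonal factors. Thus the class used for fine-tuning is the intersection of two sets with explicit projections. It is natural to ask whether Algorithm~1 can be extended to this intersection, for instance to compress a dense rotation into an adapter.

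The available methods leave this question open. Riemannian optimization has been applied to the problem \citep{aliev}, but it is a local method. Rounding for the noncommutative Grothendieck inequality \citep{nrv} covers all bilinear problems over orthogonal matrices, and it guarantees a fraction $1/(2\sqrt2)-\varepsilon$, about $0.35$, of the optimal inner product. We show that the limit for \GS-matrices with blocks of large rank is $\alpha^2$, where
\[
\alpha=\frac{8}{3\pi}
\]
is the mean singular value of a large normalized square Gaussian matrix.

Our contributions:
\begin{itemize}
\item We give a randomized polynomial-time algorithm with ratio $\alpha^2-\varepsilon$ for every permutation whose nonzero block ranks exceed a constant depending only on $\varepsilon$ (Theorem~\ref{th:large}). For ranks at most one we obtain $1/2-\varepsilon$ (Theorem~\ref{th:one}).
\item We prove that the ratio $\alpha^2+\varepsilon$ is NP-hard under randomized reductions, for the perfect shuffle and every fixed block rank (Theorem~\ref{th:hard}).
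\item We deduce that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the Frobenius distance itself cannot be minimized in polynomial time within some constant factor larger than one (Corollary~\ref{cor:dist}).
\end{itemize}

\section{Projection onto orthogonal \GS-matrices}\label{sec:setup}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\ip AQ=\tr A^\top Q$. For a square matrix with full SVD $X=U\Sigma V^\top$, put $|X|=(X^\top X)^{1/2}$ and $\polar(X)=UV^\top$.

Let $n=br$, and let $P$ be the matrix of a permutation $\sigma$. Denote by $\mathcal O(P)$ the set of products $LPR$, where $L$ and $R$ are block-diagonal with $r$ orthogonal $b\times b$ blocks. The outer permutations $P_L,P_R$ of \citep{gs} can be moved to the target, so we omit them. For $Q\in\mathcal O(P)$,
\begin{equation}\label{eq:dist}
\|A-Q\|_F^2=\|A\|_F^2+n-2\ip AQ .
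\end{equation}
Hence a projection of $A$ is a maximizer in
\[
\opt(A)=\max_{Q\in\mathcal O(P)}\ip AQ .
\]

\begin{definition}
A randomized algorithm has \emph{ratio} $\kappa$ if it returns $Q\in\mathcal O(P)$ with $\E\ip AQ\ge\kappa\opt(A)$.
\end{definition}

A random member of the class has $\E\ip AQ=0$. So $\kappa$ is the fraction of the best possible decrease of \eqref{eq:dist}, relative to a random guess, that the algorithm secures.

We call each index $c$ a \emph{wire}. It joins row $c$ of $R$, lying in a block $R_j$, with column $\sigma(c)$ of $L$, lying in a block $L_i$. Let $v_c^\top$ and $u_c$ be the corresponding row of $R_j$ and column of $L_i$, and put $e(c)=(i,j)$. If $A_e$ are the $b\times b$ blocks of $A$, then
\begin{equation}\label{eq:obj}
\ip A{LPR}=\sum_c u_c^\top A_{e(c)}v_c .
\end{equation}
The number $\rho_e$ of wires with $e(c)=e$ is the rank of block $e$ of $LPR$. Pairs with $\rho_e=0$ play no role and are omitted. For example, the perfect shuffle $P_{(r,n)}$ is given by $\sigma(c)=(c\bmod r)\,b+\lfloor c/r\rfloor$ for $0\le c<n$. If $b=\rho r$, all its ranks equal $\rho$. If $b\le r$, they are at most one.

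Inputs are rational, and real computations are carried out to polynomially many bits. The sign of each $u_c$ can be chosen freely, so $\opt(A)\ge\max_e\|A_e\|$. Sufficiently small inverse-polynomial errors in the vectors therefore have a negligible effect on the ratio, and we absorb them into $\varepsilon$.

\section{Approximate projection}

\subsection{A semidefinite relaxation}

\begin{definition}
Let $\sdp(A)$ be the maximum of $\sum_e\ip{A_e}{Z_e}$ subject to
\[
\Gamma_e=\begin{pmatrix}S_e&Z_e\\Z_e^\top&S'_e\end{pmatrix}\succeq0,\qquad
\tr S_e=\tr S'_e=\rho_e,\qquad \sum_jS_{ij}=I,\qquad\sum_iS'_{ij}=I .
\]
\end{definition}

The choice $\Gamma_e=\sum_{e(c)=e}\binom{u_c}{v_c}\binom{u_c}{v_c}^\top$ shows that $\opt(A)\le\sdp(A)$.

The relaxation also controls rounding errors. For a family $\xi=(\xi_c)$ of random vectors, define the seminorm
\[
\gn\xi^2=\max\Big\{\max_c\E\|\xi_c\|^2,\ \max_i\Big\|\sum_{c\text{ in block }i}\E\,\xi_c\xi_c^\top\Big\|\Big\},
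\]
and put $\B(\xi,\zeta)=\sum_c\E\,\xi_c^\top A_{e(c)}\zeta_c$. The seminorm uses the blocks of $L$ for the first argument of $\B$ and those of $R$ for the second. We identify a collection of block matrices with the family of their columns.

\begin{lemma}\label{lem:gauge}
$|\B(\xi,\zeta)|\le\gn\xi\,\gn\zeta\,\sdp(A)$.
\end{lemma}
\begin{proof}
We may assume that both seminorms equal one. The matrices $\Gamma_e=\sum_{e(c)=e}\E\binom{\xi_c}{\pm\zeta_c}\binom{\xi_c}{\pm\zeta_c}^\top$ satisfy the constraints with $\le$ and $\preceq$ in place of the equalities. If $D_i=I-\sum_jS_{ij}$ is nonzero, add $(\rho_{ij}-\tr S_{ij})D_i/\tr D_i$ to each $S_{ij}$. Treat the matrices $S'_{ij}$ in the same way. This gives a feasible point with value $\pm\B(\xi,\zeta)$.
\end{proof}

\subsection{Blocks of large rank}

Algorithm~\ref{alg} samples the wires independently and then restores orthogonality in each block.

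\begin{algorithm}[h]
\caption{Approximate projection of $A$ onto $\mathcal O(P)$}\label{alg}
\begin{algorithmic}
\State Solve the relaxation, and replace $Z_e$ by $-Z_e$ whenever $\ip{A_e}{Z_e}<0$;
\State For each wire $c$, independently sample $\binom{x_c}{y_c}\sim\mathcal N(0,\Gamma_{e(c)}/\rho_{e(c)})$;
\State Form $X_i$ from the columns $x_c$ belonging to $L_i$, and $Y_j$ from the columns $y_c$ belonging to $R_j$;
\State \textbf{Return} $L_i=\polar(X_i)$ and $R_j=\polar(Y_j)^\top$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
A random $b\times b$ matrix is \emph{$\delta$-balanced}, $\delta\le1$, if its columns are independent centered Gaussian vectors whose covariances satisfy $\tr\Sigma_c=1$, $\sum_c\Sigma_c=I$ and $\|\Sigma_c\|\le\delta$.
\end{definition}

Since $S_e,S'_e\preceq I$, all $X_i$ and $Y_j$ are $\delta$-balanced with $\delta=1/\min_e\rho_e$. The next result says that their singular values behave like those of a standard Gaussian matrix. Let $\mu$ be the semicircle law on $[-2,2]$, so that $\int|t|\,d\mu=\alpha$.

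\begin{prop}\label{prop:mom}
Let $X$ be $\delta$-balanced.
\begin{enumerate}
\item[(a)] In the Wick expansion of $\E(XX^\top)^k$, each non-crossing pairing of the $2k$ factors contributes $I$, and every other pairing contributes a matrix of norm at most $\delta$. The same holds for each diagonal entry of $\E(X^\top X)^k$, with $1$ in place of $I$.
\item[(b)] Let $f$ be even, continuous and of polynomial growth. As $\delta\to0$, uniformly in $b$ and $X$,
\[
\Big\|\E f(|X^\top|)-\Big(\int f\,d\mu\Big)I\Big\|\to0,\qquad
\max_c\Big|\E f(|X|)_{cc}-\int f\,d\mu\Big|\to0 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:mom}.
\end{proof}

\begin{theorem}\label{th:large}
For every $\varepsilon>0$ there is $\rho_0$, independent of $b$ and $r$, with the following property. If all nonzero ranks $\rho_e$ are at least $\rho_0$, then the output of Algorithm~\ref{alg} satisfies
\[
\E\ip A{LPR}\ge(\alpha^2-\varepsilon)\sdp(A).
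\]
\end{theorem}

\begin{proof}
We expand the polar factor in Wick powers. The linear term gives $\alpha^2$, and the other terms are nonnegative up to small errors.

Let $q_k$ be the orthonormal polynomials of $\mu$. They are monic and have the parity of $k$. In $L^2(\mu)$ we have $\operatorname{sign}=\sum_{k\text{ odd}}a_kq_k$ with $a_1=\alpha$. An odd polynomial acts on a matrix through its singular values, so that $t^k$ becomes $(XX^\top)^{(k-1)/2}X$. Let $X^{(k)}$ be the entrywise projection of this matrix onto the Gaussian chaos of degree $k$. Chaoses of different degrees are orthogonal. The covariance of two projected monomials of degree $k$ is the Wick sum over the $k!$ pairings that match the factors of one with those of the other \citep[Chapter~3]{janson}.

The difference $D=q_k(X)-X^{(k)}$ lies in chaoses of degree below $k$. Hence
\[
\E DD^\top=\E\, q_k(X)q_k(X)^\top-\E X^{(k)}X^{(k)\top}.
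\]
The first term tends to $I$ by Proposition~\ref{prop:mom}(b). So does the second by part (a), because exactly one of its pairings, the nested one, is non-crossing. The diagonal of $\E D^\top D$ is treated in the same way. Thus $\gn{q_k(X)-X^{(k)}}\to0$ as $\delta\to0$.

Fix $\eta\in(0,1)$, and choose a partial sum $p=\sum_{k\le k_0}a_kq_k$ within $\eta/2$ of $\operatorname{sign}$ in $L^2(\mu)$. Apply part (b) to $f(t)=(1-p(|t|))^2$. Together with the previous paragraph, this gives, for small $\delta$,
\[
\Big\|\polar(X)-\sum_{k\le k_0}a_kX^{(k)}\Big\|_\circ\le\eta,
\]
and likewise for $Y$. Both polar families have seminorm one. By Lemma~\ref{lem:gauge},
\begin{equation}\label{eq:expand}
\E\ip A{LPR}\ge\sum_{k\le k_0}a_k^2\,\B(X^{(k)},Y^{(k)})-3\eta\sdp(A).
\end{equation}
Here $\B(X^{(1)},Y^{(1)})=\sdp(A)$. It remains to bound the higher terms from below.

Fix $e=(i,j)$. Only the wires of $e$ correlate $X_i$ with $Y_j$, so only their columns enter the pairings. Write these columns as $CG$ and $C'G$, where $G$ is a standard Gaussian $2b\times\rho_e$ matrix and $\binom C{C'}=(\Gamma_e/\rho_e)^{1/2}$. The matrix paired with $A_e$ in $\B(X^{(k)},Y^{(k)})$ is the sum of $k!$ Wick terms of
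\[
C\,(GG^\top)M_1(GG^\top)\cdots M_{k-1}(GG^\top)\,C'^\top .
\]
The first half of the $M_l$ equal $C^\top C$, and the second half equal $C'^\top C'$. These matrices are positive semidefinite, with trace one and norm at most $1/\rho_e$. The nested pairing contributes
\[
\big(\rho_e\tr(C^\top C\,C'^\top C')\big)^{(k-1)/2}Z_e,
\]
whose inner product with $A_e$ is nonnegative.

Any other pairing contributes $CWC'^\top$. Suppose it leaves $s$ free column indices and $s'$ closed traces. Then $W$ is $\rho_e^s$ times $s'$ traces of products of the $M_l$, times the product of the remaining $M_l$. A trace of $l$ factors has absolute value at most $\rho_e^{1-l}$, so $\|W\|\le\rho_e^{s+s'-k+1}$. For a crossing pairing $s+s'\le k-1$, by \eqref{eq:tree} in Appendix~\ref{app:mom}. Hence $\|W\|\le1$.

The sum of these contributions over $e$ equals $\B(\xi,\zeta)$, where $\xi_c=CWg_c/\rho_e$, $\zeta_c=C'g_c$, the $g_c$ are standard Gaussian vectors, and $C,C',W$ belong to $e=e(c)$. We have $\gn\xi\le\delta$ and $\gn\zeta=1$. Lemma~\ref{lem:gauge} now gives $\B(X^{(k)},Y^{(k)})\ge-k!\,\delta\sdp(A)$. Substitute this in \eqref{eq:expand}, and take first $\eta$ and then $\delta$ small.
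\end{proof}

\subsection{Blocks of rank one}

When the ranks are small, Proposition~\ref{prop:mom} gives no useful information. For rank one we instead sample unit vectors and use the repeated truncation of Haagerup and Musat \citep{hm}.

\begin{theorem}\label{th:one}
For every $\varepsilon>0$ there is a randomized polynomial-time algorithm with ratio $1/2-\varepsilon$ on instances with all $\rho_e\le1$.
\end{theorem}

\begin{proof}
Solve the relaxation and put $J=\diag(I,-I)$. A positive semidefinite $\Gamma$ with $\ip\Gamma J=0$ can be written in polynomial time as a sum of $\operatorname{rank}\Gamma$ matrices $zz^\top$ with $z^\top Jz=0$ \citep{sz}. Hence $\Gamma_{e(c)}$ is the second moment of a random pair $\omega_c=(x_c,y_c)$ of unit vectors that takes at most $2b$ values. Sample these pairs independently.

Fix a block of $L$. Say that a family of functions $\xi_c(\omega_c)$ has size at most $s$ if $\|\xi_c\|\le s$ always and $\sum_c\Sigma_c\preceq s^2I$, where $\Sigma_c=\E\xi_c\xi_c^\top$. The matrix $X$ with these columns satisfies
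\[
\E(XX^\top)^2\preceq s^2\sum_c\Sigma_c+\Big(\sum_c\Sigma_c\Big)^2\preceq2s^4I,
\]
\[
\E\big[((X^\top X)^2)_{cc}\mid\omega_c\big]=\|\xi_c\|^4+\sum_{c'\ne c}\xi_c^\top\Sigma_{c'}\xi_c\le2s^4 .
\]
Write $X=\bar X+\Delta$, where $\bar X$ is obtained by capping the singular values at $s/\sqrt2$. We have $(t-s/\sqrt2)_+^2\le t^4/(8s^2)$. By Jensen's inequality, the family $\xi'_c=\E[\Delta_c\mid\omega_c]$ therefore has size at most $s/2$, where $\Delta_c$ is column $c$ of $\Delta$.

Start with $\xi_c=x_c$, $s=1$ and iterate. The sum of the capped matrices has norm at most $\sqrt2$. Dividing by $\sqrt2$, we get a contraction whose columns satisfy $\E[u_c\mid\omega_c]=x_c/\sqrt2$. Do this for all blocks of $L$ and $R$. The two blocks at a wire $c$ share no other wire, so $u_c$ and $v_c$ are independent given $\omega_c$. The expectation of \eqref{eq:obj} is thus $\sdp(A)/2$. Finally, \eqref{eq:obj} is linear in each block. Replacing the blocks in turn by the polar factors of their coefficient matrices does not decrease it.

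Stopping after $O(\log(1/\varepsilon))$ rounds leaves a remainder of size $O(\varepsilon)$, which costs $O(\varepsilon)\sdp(A)$ by Lemma~\ref{lem:gauge}. Each round needs polynomially many conditional expectations of bounded vectors. Sampling estimates them to any inverse-polynomial accuracy.
\end{proof}

\section{The lower bound}\label{sec:hard}

\begin{theorem}\label{th:hard}
Fix $\varepsilon>0$ and an integer $\rho\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $\alpha^2+\varepsilon$ on instances with $b=\rho r$ and $P=P_{(r,n)}$. The same holds if $\rho$ is a polynomially bounded, polynomial-time computable function of $r$.
\end{theorem}

We offer each group of $\rho$ columns of a block a small subspace to choose from. If a given formula is satisfiable, the choices can be made mutually orthogonal. Otherwise, no choice is substantially closer to an orthogonal matrix than a Gaussian matrix is.

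\subsection{The construction}

A \emph{Label Cover} instance is a simple bipartite graph with edge set $\mathcal E$, no isolated vertices, and a map $\pi_{uv}\colon[K]\to[K]$ on each edge. Labels $a$ of the left vertex $u$ and $\beta$ of the right vertex $v$ satisfy the edge if $\pi_{uv}(a)=\beta$. The instance is \emph{$\gamma$-smooth} if, for every $u$ and all $a\ne a'$, at most a fraction $\gamma$ of the edges at $u$ have $\pi_{uv}(a)=\pi_{uv}(a')$.

We use the following form of the PCP and parallel repetition theorems, due to Khot \citep{khot,pcp,raz}. \emph{For every $\gamma>0$ there is $K$ such that it is NP-hard to distinguish $\gamma$-smooth instances in which all edges can be satisfied (yes-instances) from those in which at most a fraction $\gamma$ can be satisfied (no-instances).}

Let $T$ be a large even constant depending on $\gamma$ and $K$. Put
\[
\tau=T\rho,\qquad r=T|\mathcal E|,\qquad b=\rho r=\tau|\mathcal E| .
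\]
Assign $\tau$ coordinates of $\R^b$ to each edge. For a vertex $w$, let $E_w$ be the span of the coordinates of its edges, and let $\nu_w=\dim E_w\ge\tau$. Then $\R^b=\bigoplus_uE_u=\bigoplus_vE_v$. Split the coordinates of every edge into groups of size $\rho$. Let $\Pi_t$, $t\in\mathbb Z_r$, be the projections onto these groups.

For all vertices and labels, sample independent Haar matrices $O_{u,a}\in\mathrm{SO}(E_u)$ and $V_{v,\beta}\in\mathrm{SO}(E_v)$, and extend them by zero to $\R^b$. Let $J_{v,\beta,a}$ project onto the coordinates of the edges $(u,v)$ with $\pi_{uv}(a)=\beta$. Define
\[
O_a=\sum_uO_{u,a},\qquad W_a=\sum_{v,\beta}V_{v,\beta}J_{v,\beta,a},\qquad F_a=W_aO_a,\qquad H_t=\sum_aF_a\Pi_tF_a^\top .
\]
The edges at $u$ lead to distinct vertices, so $W_a$ and $F_a$ are isometric on each $E_u$. In particular $\|F_a\|_F^2=b$ and $\|H_t\|_F\le K\sqrt\rho$. Consider the problem for a single block,
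\[
\val=\max_{U\in\mathrm O(b)}\sum_t\tr(\Pi_tU^\top H_tU\Pi_t)=\max_{U\in\mathrm O(b)}\sum_{t,a}\|\Pi_tF_a^\top U\Pi_t\|_F^2 .
\]

\begin{prop}\label{prop:gap}
For yes-instances, $\val\ge b$. Given $\varepsilon>0$, one can choose $\gamma$ and then $T$, independently of $\rho$ and of the instance, so that for no-instances $\val\le(\alpha^2+\varepsilon)b$ with probability at least $0.9$.
\end{prop}

\begin{proof}
Let $(a_u),(\beta_v)$ satisfy all edges. The matrix $U=\big(\sum_vV_{v,\beta_v}\big)\big(\sum_uO_{u,a_u}\big)$ is orthogonal and agrees with $F_{a_u}$ on $E_u$. If group $t$ lies in $E_u$, then $\Pi_tF_{a_u}^\top U\Pi_t=\Pi_t$. Hence $\val\ge r\rho=b$. For no-instances, see Appendix~\ref{app:gap}.
\end{proof}

\subsection{From one block to the perfect shuffle}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $A$ have blocks $A_{ij}=H_{i+j}$, with indices modulo $r$. We claim that
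\begin{equation}\label{eq:optval}
\opt(A)=r\cdot\val .
\end{equation}
Since $H_t\succeq0$, we have $u^\top H_tv\le\frac12(u^\top H_tu+v^\top H_tv)$. Every block of $L$ or $R$ meets each $H_t$ on exactly $\rho$ wires. Thus \eqref{eq:obj} is at most $r\cdot\val$. For equality, take a maximizer $U$, and on the wires of $(i,j)$ let $u_c=v_c$ run through the columns of $U$ in group $i+j$. Each block then consists of the columns of $U$ in some order.

Apply Proposition~\ref{prop:gap} with $\varepsilon/4$. Yes-instances give $\opt(A)\ge n$, while no-instances give $\opt(A)\le(\alpha^2+\varepsilon/4)n$ with probability at least $0.9$. The value returned by an algorithm never exceeds $\opt(A)$. Hence, on a yes-instance, $O(1/\varepsilon)$ runs of an algorithm with ratio $\alpha^2+\varepsilon$ produce a value of at least $(\alpha^2+\varepsilon/2)n$ with probability at least $0.9$. This distinguishes the two cases in randomized polynomial time.
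\end{proof}

\section{Applications}

\subsection{Orthogonal fine-tuning}

The GSOFT method of \citep{gs} uses $\mathcal O(P_{(r,n)})$ up to an outer permutation. Its smallest block rank is $\lfloor b/r\rfloor$ when $b\ge r$. Theorems~\ref{th:large} and~\ref{th:hard} therefore determine the threshold whenever the rank grows.

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\rho(r)\to\infty$ be integer-valued, polynomially bounded and polynomial-time computable. For $b=\rho(r)\,r$ and $P=P_{(r,n)}$, the supremum of the ratios achievable in randomized polynomial time for all sufficiently large $r$ equals $64/(9\pi^2)$. For orthogonal Monarch matrices, where $b=r$, it lies in $[1/2,\,64/(9\pi^2)]$.
\end{corollary}

\subsection{Frobenius distance}

\begin{corollary}\label{cor:dist}
There is an absolute constant $\theta>1$ with the following property. For each fixed $\rho\ge1$, with $b=\rho r$ and $P=P_{(r,n)}$, finding $Q\in\mathcal O(P)$ such that $\|A-Q\|_F\le\theta\min_{Q'\in\mathcal O(P)}\|A-Q'\|_F$ is NP-hard under randomized reductions.
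\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:gap} with $\varepsilon=0.05$, which fixes $K$. The target in \eqref{eq:optval} has $\|A\|_F^2\le K^2n$. By \eqref{eq:dist}, such a $Q$ satisfies $\ip AQ\ge\opt(A)-\frac12(\theta^2-1)(K^2+1)n$. For $\theta$ close to one, this is at least $0.9n$ on yes-instances. On no-instances, $\opt(A)<0.8n$ with probability at least $0.9$.
\end{proof}

\section{Concluding remarks}

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the SVD projection onto \GS-matrices has no efficient counterpart for the orthogonal subclass. For blocks of large rank, each of the two factors costs a fraction $8/(3\pi)$ of the objective in the worst case, and Gaussian sampling followed by polar decomposition loses asymptotically no more. Whether the same ratio is achievable for Monarch matrices remains open.

\section{Limitations}

The bounds match only as the ranks tend to infinity, and we do not estimate $\rho_0(\varepsilon)$. The sharp constant concerns the inner product. We do not determine the best factor for the distance. The reduction is randomized, both $b$ and $r$ grow in it, and its targets need not be orthogonal. Finally, the relaxation has a $2b\times2b$ variable for each connected pair of blocks, so it is much more expensive than an SVD.

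\appendix

\section{Related work}

\textbf{Structured projections.} Exact projections without orthogonality constraints are given in \citep{monarch} for Monarch matrices and in \citep{gs} for \GS-matrices. Aliev and Rakhuba \citep{aliev} develop Riemannian algorithms for the orthogonal class and test them on best approximation. Shu \citep{shu} proves NP-hardness of a different problem with orthogonality constraints, the unbalanced Procrustes problem.

\textbf{Grothendieck problems.} Our objective is a special case of the noncommutative Grothendieck problem. Naor, Regev and Vidick \citep{nrv} approximate that problem with ratios approaching $1/(2\sqrt2)$ over the reals and $1/2$ over the complex numbers. Bri\"et, Regev and Saket \citep{brs} prove that the latter is optimal. We follow them in combining smooth Label Cover with a nuclear-norm gadget. Our gadget, with one basis for each label, is also an orthogonal analogue of Feige's partition systems \citep{feige}.

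The closest algorithm is that of Bandeira, Kennedy and Singer \citep{bks}. They use Gaussian sampling and polar factors to maximize $\sum\ip{C_{ij}}{O_iO_j^\top}$ for a positive semidefinite $C$. Their ratio also tends to $\alpha^2$, and they prove a matching integrality gap. In \eqref{eq:obj} the target is arbitrary, and each column interacts with only one column of another block. A one-sided version of our relaxation is studied in \citep{gbb}.

\textbf{Random matrices.} Proposition~\ref{prop:mom} is an instance of the intrinsic freeness phenomenon of \citep{bbvh}. We prove the form we need directly, by writing a graph sum as a product of operators, an idea used in \citep{ms}. The integration by parts on the orthogonal group in Lemma~\ref{lem:haar} is the mechanism behind the normal approximations of \citep{cm}.

\section{Proof of Proposition~\ref{prop:mom}}\label{app:mom}

\begin{proof}
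Represent the $2k$ factors by the edges of a cycle whose vertices alternately stand for row and column indices. Given a pairing, glue paired edges, matching row ends with row ends and column ends with column ends. This gives a connected bipartite multigraph with $k$ edges. For $\E(XX^\top)^k$, its root is the row vertex carrying the two outer indices. Let it have $s$ column vertices and $s'$ other row vertices. As in the usual proof of Wigner's theorem \citep[Section~2.1]{agz}, the graph is a tree exactly when the pairing is non-crossing. Hence
\begin{equation}\label{eq:tree}
s+s'\le k,\quad\text{with equality exactly for non-crossing pairings.}
\end{equation}

The Wick term is a sum over assignments of an index $c(w)$ to each column vertex $w$. Every edge at $w$ carries $\Sigma_{c(w)}$. Each non-root row vertex contributes the trace of the product of the matrices on its edges, in a cyclic order fixed by the pairing. The root contributes an ordered product. For a tree we can remove the leaves one by one, using $\sum_c\Sigma_c=I$ at a column leaf and $\tr\Sigma_c=1$ at a row leaf. The result is $I$.

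For a general graph, we write the term as a composition of operators on tensor products. The root has a factor $\R^b$. A column vertex $w$ will receive a factor with basis $(e_c)$, which stores $c(w)$. A non-root row vertex will receive a factor $\R^b\otimes\R^b$, and its edge matrices act on the first component. Starting at the root, we \emph{visit} a row vertex by applying its edge matrices in order, each split into two halves $\Sigma_{c(w)}^{1/2}$. We use three rules.
\begin{enumerate}
\item When $w$ is met for the first time, the first half creates its index through the map $z\mapsto\sum_c\Sigma_c^{1/2}z\otimes e_c$. This is an isometry because $\sum_c\Sigma_c=I$.
\item Before the second half of that edge is applied, we go through the other edges at $w$. If one leads to a row vertex that has not been entered, we create there the unit vector $\phi=\operatorname{vec}\Sigma_{c(w)}^{1/2}$, visit the remaining edges of that vertex in order, and take the inner product with $\phi$. These two operations with $\phi$ have norm one. They produce the required trace, since $\ip\phi{(M\otimes I)\phi}=\tr(\Sigma_{c(w)}M)$.
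\item The last operation that uses $c(w)$ is a half $\Sigma_{c(w)}^{1/2}$. We combine it with summation over the index, which gives the adjoint of the isometry in rule 1.
\end{enumerate}
By connectivity every edge is processed once, so the composition equals the Wick term. Exactly $s'$ edges are used to enter row vertices. The others give $2(k-s')$ halves, of which $2s$ are covered by rules 1 and 3. Every remaining half is block-diagonal in the stored index and has norm at most $\sqrt\delta$. Thus the term has norm at most $\delta^{k-s-s'}$, which is at most $\delta$ for a crossing pairing.

For a diagonal entry of $\E(X^\top X)^k$, the root is a column vertex with a fixed index. We start with rule 2 at that vertex and obtain the same bound, with $s+s'$ again the number of non-root vertices. This proves (a).

The number of non-crossing pairings is the Catalan number $\int t^{2k}d\mu$. Take any sequence of balanced matrices with $\delta\to0$, and any unit vectors $z$. By (a), the symmetric probability measures defined on even functions by $f\mapsto z^\top\E f(|X^\top|)z$ converge to $\mu$ in all moments. Since $\mu$ has compact support, the integrals of continuous functions of polynomial growth converge as well. The sequence was arbitrary, which gives the first uniform limit in (b). The second follows in the same way.
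\end{proof}

\section{Comparison of Haar and Gaussian matrices}

In this and the next appendix, $C$ denotes absolute constants.

\begin{lemma}\label{lem:gauss}
Let $G$ be a $b\times b$ matrix with independent centered Gaussian rows whose covariances satisfy $\tr\Sigma_i\le1$, $\sum_i\Sigma_i\preceq I$ and $\|\Sigma_i\|\le\delta$. Then, for every fixed $b\times b$ matrix $Q$,
\[
\E\|GQ\|_*\le(\alpha+o(1))\sqrt b\,\|Q\|_F,
\]
uniformly as $\delta\to0$ and $b\to\infty$.
\end{lemma}
\begin{proof}
Multiply all covariances by $1-b^{-1/2}$, which changes the left side by a factor $1-o(1)$. Now $D=I-\sum_i\Sigma_i$ has trace at least $\sqrt b$. Add to row $i$ an independent Gaussian vector with covariance $(1-\tr\Sigma_i)D/\tr D$. By Jensen's inequality, the left side does not decrease. The transpose of the new matrix is $(\delta+b^{-1/2})$-balanced, so $\E|G|\preceq(\alpha+o(1))I$ by Proposition~\ref{prop:mom}(b). Finally,
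\[
\|GQ\|_*=\big\||G|^{1/2}\,|G|^{1/2}Q\big\|_*\le(\tr|G|)^{1/2}(\tr Q^\top|G|Q)^{1/2}.
\]
Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:haar}
Let $\R^b=\bigoplus_vE_v$ be a coordinate decomposition with $\nu_v=\dim E_v\ge4$, and let $M_{v,\beta}$ be fixed $b\times b$ matrices with range in $E_v$. Put
\[
X=\sum_{v,\beta}V_{v,\beta}M_{v,\beta},\qquad G=\sum_{v,\beta}G_{v,\beta}M_{v,\beta},
\]
where $V_{v,\beta}$ is Haar in $\mathrm{SO}(E_v)$, $G_{v,\beta}$ acts on $E_v$ and has independent $\mathcal N(0,1/\nu_v)$ entries, and all these matrices are independent. Then
\[
\big|\E\|X\|_*-\E\|G\|_*\big|\le C\sqrt{b\Lambda},\qquad
\Lambda=\sum_v\Big(\max_\beta\|M_{v,\beta}\|_F^2+\nu_v^{-1/2}\sum_\beta\|M_{v,\beta}\|_F^2\Big).
\]
\end{lemma}

\begin{proof}
For $h>0$, let $f(t)=\frac2\pi\int_h^\infty\frac{t^2}{t^2+y^2}\,dy$, so that $|t|-h\le f(t)\le|t|$. Put $\Phi(Z)=\frac12\tr f(\hat Z)$, where $\hat Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. Then $\big|\Phi(Z)-\|Z\|_*\big|\le hb$.

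We have $t^2/(t^2+y^2)=1-y\operatorname{Im}(t-\mathrm iy)^{-1}$. The second derivative of the trace of $\mathcal R=(\hat Z-\mathrm iy)^{-1}$ is $\tr(\mathcal R^2\hat\Delta\mathcal R\hat\Delta')+\tr(\mathcal R^2\hat\Delta'\mathcal R\hat\Delta)$, and $\|\mathcal R\|\le1/y$. Expand in blocks and transpose where necessary. This shows that $\Phi''[\Delta,\Delta']$ is an integral, with total weight at most $C/h$, of forms
\begin{equation}\label{eq:forms}
\tr(S\Delta S'\Delta'^\top)\qquad\text{and}\qquad\tr(S\Delta S'\Delta'),
\end{equation}
where $S,S'$ are complex contractions.

Consider $\varphi(t)=\E\Phi(\sqrt t\,X+\sqrt{1-t}\,G)$. Fix $v$, and write $\nu=\nu_v$ and $B_\beta=V_{v,\beta}M_{v,\beta}$. Let $e_{ij}$ be the matrix units of $E_v$. The vector fields $V\mapsto(e_{ij}-e_{ji})V$ preserve Haar measure, and $\sum_{i<j}(e_{ij}-e_{ji})^2=-(\nu-1)I$ on $E_v$. Integrate by parts along these fields in the Haar terms, and use Gaussian integration by parts in the others. The contribution of $(v,\beta)$ to $2\varphi'(t)$ is then
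\begin{equation}\label{eq:ibp}
\Big(\frac1{\nu-1}-\frac1\nu\Big)\sum_{i,j}\E\Phi''[e_{ij}B_\beta,e_{ij}B_\beta]-\frac1{\nu-1}\sum_{i,j}\E\Phi''[e_{ij}B_\beta,e_{ji}B_\beta].
\end{equation}
In the Gaussian term we used that the $e_{ij}V_{v,\beta}$ form an orthonormal basis of the matrices on $E_v$.

Since $\sum_{i,j}\|e_{ij}B_\beta\|_F^2=\nu\|B_\beta\|_F^2$, the first term of \eqref{eq:ibp} is at most $C\|B_\beta\|_F^2/(h\nu)$ in absolute value. In the second term, summing the forms \eqref{eq:forms} over $i,j$ gives, respectively,
\[
\tr(B_\beta S'B_\beta^\top S^\top)\qquad\text{and}\qquad\tr(B_\beta S)\tr(B_\beta S').
\]
The former has modulus at most $\|B_\beta\|_F^2$. For the latter, let $\mathcal G=(\ip{B_\beta}{B_{\beta'}})$ be the Gram matrix. All $B_\beta$ are supported on the same $\nu$ rows, so $\sum_\beta|\tr(B_\beta S)|^2\le\nu\|\mathcal G\|$, and likewise for $S'$. For $\beta\ne\beta'$, independence gives $\E\ip{B_\beta}{B_{\beta'}}^2\le\|M_{v,\beta}\|_F^2\|M_{v,\beta'}\|_F^2/\nu$. Separating the diagonal of $\mathcal G$, we get
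\[
\E\|\mathcal G\|\le\max_\beta\|M_{v,\beta}\|_F^2+\nu^{-1/2}\sum_\beta\|M_{v,\beta}\|_F^2 .
\]
Summation over $v$ yields $|\varphi'(t)|\le C\Lambda/h$. The difference in the statement is therefore at most $2hb+C\Lambda/h$. Take $h=\sqrt{\Lambda/b}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap} for no-instances}\label{app:gap}

We use concentration of Haar measure \citep[Theorem~5.17]{meckes}. Let $\Psi$ be a function of independent Haar matrices from groups $\mathrm{SO}(\nu)$ with all $\nu\ge\tau\ge4$. If $\Psi$ is $\ell$-Lipschitz for the joint Frobenius norm, then
\begin{equation}\label{eq:conc}
\Pr\big(|\Psi-\E\Psi|\ge s\big)\le2\exp\big(-\tau s^2/(C\ell^2)\big).
\end{equation}

\begin{proof}
Let $\mathcal X$ be the set of tuples $x=(x_a)_{a\in[K]}$ of matrices that are block-diagonal with respect to the groups $\Pi_t$ and satisfy $\|x_a\|\le1$ and $\|x\|_F^2:=\sum_a\|x_a\|_F^2\le b$. Put $X(x)=\sum_aF_ax_a$. We show that, with probability at least $0.9$,
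\begin{equation}\label{eq:unif}
\|X(x)\|_*\le\alpha\sqrt b\,\|x\|_F+\eta b\quad\text{for all }x\in\mathcal X,\qquad\eta=C\gamma^{1/4}.
\end{equation}
Below, $o(1)$ refers to $T\to\infty$ with $\gamma$ and $K$ fixed. It is uniform in $x$, $\rho$ and the instance.

\textbf{Step 1: label distributions.} Fix $x\in\mathcal X$. Polar decomposition in each group gives $x_a=y_aQ$, where $Q\succeq0$ and the $y_a$ are block-diagonal, $\sum_ay_a^\top y_a=I$ and $\|Q\|_F=\|x\|_F$. Then $X(x)=X(y)Q$ and
\[
X(y)=\sum_{v,\beta}V_{v,\beta}M_{v,\beta},\qquad M_{v,\beta}=\sum_aJ_{v,\beta,a}O_ay_a .
\]
The numbers $p_{u,a}=\|y_a|_{E_u}\|_F^2/\nu_u$ form a probability distribution on the labels of $u$. On $E_u$ we have $\E\,O_ay_ay_a^\top O_a^\top=p_{u,a}I$. The $O_a$ are independent and have mean zero, so
\[
m_{v,\beta}:=\E\|M_{v,\beta}\|_F^2=\tau\sum_{u\sim v}\ \sum_{a:\,\pi_{uv}(a)=\beta}p_{u,a},\qquad\sum_\beta m_{v,\beta}=\nu_v .
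\]
Label each $u$ at random according to $p_u$, and each $v$ by a maximizer of $m_{v,\beta}$. The expected number of satisfied edges is $\tau^{-1}\sum_v\max_\beta m_{v,\beta}$. Hence $\sum_v\max_\beta m_{v,\beta}\le\gamma b$.

Each $\|M_{v,\beta}\|_F$ is a $1$-Lipschitz function of the $O_{u,a}$. Its mean is at most $\sqrt{m_{v,\beta}}$, and its variance is at most $C/\tau$ by \eqref{eq:conc}. Put $s_v^2=\sum_\beta\|M_{v,\beta}\|_F^2$. There are at most $b/\tau$ right vertices, so
\begin{equation}\label{eq:rows}
\E\sum_v\max_\beta\|M_{v,\beta}\|_F^2\le(2\gamma+o(1))b,\qquad\E\sum_v(s_v-\sqrt{\nu_v})_+^2=o(1)\,b .
\end{equation}

\textbf{Step 2: smoothness.} Put $N_v=\sum_\beta M_{v,\beta}^\top M_{v,\beta}$ and $N=\sum_vN_v$. Let $D_{aa'}$ project onto the coordinates of the edges with $\pi_{uv}(a)=\pi_{uv}(a')$. Then
\[
N=I+\sum_{a\ne a'}y_a^\top O_a^\top D_{aa'}O_{a'}y_{a'},\qquad\|N\|\le K^2 .
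\]
All $\nu_u$ are even, so $O_a$ and $-O_a$ have the same law. Terms with different unordered pairs $\{a,a'\}$ are therefore uncorrelated. Smoothness gives
\begin{equation}\label{eq:cols}
\E\|N-I\|_F^2\le2\sum_u\sum_{a\ne a'}p_{u,a}p_{u,a'}\operatorname{rank}(D_{aa'}|_{E_u})\le2\gamma b .
\end{equation}

\textbf{Step 3: the expected nuclear norm.} Let $\lambda=\gamma^{-1/2}$. Split $Q=Q_1+Q_2$ spectrally, where $Q_2$ contains the eigenvalues above $\sqrt\lambda$. Then $\operatorname{rank}Q_2\le b/\lambda$. Since $\E X(y)^\top X(y)=\E N=I$,
\[
\E\|X(y)Q_2\|_*\le\sqrt{b/\lambda}\,\|Q_2\|_F\le\gamma^{1/4}b .
\]
For $Q_1$, condition on the $O_{u,a}$ and apply Lemma~\ref{lem:haar} to the matrices $M_{v,\beta}Q_1$. Put $G=\sum G_{v,\beta}M_{v,\beta}$. Averaging with \eqref{eq:rows} and $\E\sum_vs_v^2=b$, we get
\[
\E\|X(y)Q_1\|_*\le\E\|GQ_1\|_*+Cb\sqrt{\lambda(\gamma+o(1))}.
\]

Given the $O_{u,a}$, the rows of $G$ are independent, and those in $E_v$ have covariance $N_v/\nu_v$. Let $\Theta$ multiply $E_v$ by $\min\{1,\sqrt{\nu_v}/s_v\}$. Let $N_+$ be obtained from $N$ by raising all eigenvalues below one to one. Then $G'=\Theta GN_+^{-1/2}$ satisfies the assumptions of Lemma~\ref{lem:gauss} with $\delta=K^2/\tau$. Moreover, conditionally,
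\[
\E\|G-G'\|_F^2\le2\tr\big(N(I-N_+^{-1/2})^2\big)+2\sum_v(s_v-\sqrt{\nu_v})_+^2 ,
\]
and the trace is at most $\|N-I\|_F^2$. We also have $\|(G-G')Q_1\|_*\le\sqrt{b\lambda}\,\|G-G'\|_F$. By \eqref{eq:rows} and \eqref{eq:cols},
\[
\E\|GQ_1\|_*\le(\alpha+o(1))\sqrt b\,\|x\|_F+Cb\sqrt{\lambda(\gamma+o(1))}.
\]
Combining these estimates, for large $T$ we obtain
\[
\E\|X(x)\|_*\le\alpha\sqrt b\,\|x\|_F+C\gamma^{1/4}b .
\]

\textbf{Step 4: all $x$ at once.} The set $\mathcal X$ lies in the unit ball of the norm $\max_a\|x_a\|$ on a space of dimension $Kb\rho$. It therefore has a $(\gamma/K)$-net with at most $(3K/\gamma)^{Kb\rho}$ points. Moving to a nearest net point changes each of $\|X(x)\|_*$ and $\sqrt b\,\|x\|_F$ by at most $\gamma b$.

For fixed $x$, the function $\|X(x)\|_*$ of all the Haar matrices is $2K\sqrt b$-Lipschitz. Indeed, $\|x_a\|\le1$, and $W_a$ is isometric on each $E_u$, so $F_a$ changes in Frobenius norm by at most the sum of the changes of $W_a$ and $O_a$. By \eqref{eq:conc}, a deviation of $\gamma b$ has probability at most $2\exp(-T\rho b\gamma^2/(CK^2))$. If $T$ is large in terms of $\gamma$ and $K$, a union bound over the net proves \eqref{eq:unif}.

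\textbf{Step 5: conclusion.} Assume \eqref{eq:unif}, with $\gamma$ so small that $\alpha+\eta<1$. Let $U$ attain $\val$, and put $x_a=\sum_t\Pi_tF_a^\top U\Pi_t$. Then $\|x_a\|\le1$ and
\[
\val=\|x\|_F^2=\ip U{X(x)}\le\|X(x)\|_* .
\]
If $\|x\|_F^2>b$, rescaling $x$ to norm $\sqrt b$ would give a point of $\mathcal X$ whose image has nuclear norm above $b$, contrary to \eqref{eq:unif}. So $x\in\mathcal X$, and $z=\sqrt{\val/b}$ satisfies $z^2\le\alpha z+\eta$. Hence $z\le\alpha+\eta/\alpha$. For small enough $\gamma$, this gives $\val\le(\alpha^2+\varepsilon)b$.
\end{proof}

\end{document}
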